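# Nonlinear Landau Damping of a Synchronized Ensemble of Diverse Thermostats

Claude

*Autonomous unpublished manuscript*

## Abstract

A diverse ensemble of independent thermostatically controlled loads recovers from a demand response event at a rate set by the regularity of its disorder probability distribution (DPD). We prove that this law survives mean-field control, far outside the perturbative regime. The aggregator broadcasts the excess consumption, and each load responds by sliding its comfort band according to a simple linear rule. We assume that cycling speeds lie in a compact positive interval, that random switching overshoots are bounded and have a common law, and that the gain cannot reverse a load's motion along its cycle. The loads may start completely synchronized, and the gain may be arbitrarily large compared with the diversity. If the $k$-th derivative of the DPD has bounded variation, the excess consumption decays as $t^{-k-1}$ in root mean square (up to a logarithm for $k=0$, and under a mild extra condition for $k=1$). Smooth DPDs therefore give decay faster than any power. For synchronized bang-bang loads whose speeds differ by less than a factor of three, a jump in that derivative makes the exponent exact at every admissible gain. The same upper bounds hold for large data in Kuramoto–Daido models with compactly supported frequencies and repulsive harmonics of any strength.

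## I. Introduction

Air conditioners and refrigerators can shift their consumption in time at little cost to their owners, which makes them attractive for demand response (DR). A DR command, however, aligns their cycles, and the total consumption keeps oscillating after the service ends [2]. The ensemble has to mix before it can be used again.

One remedy is to randomize the switching [3,4]. Another is to rely on the diversity of the loads. Métivier, Luchnikov and Chertkov [1] studied both, starting from complete synchronization. They found that a uniform DPD gives a $1/t$ decay, a Laplace DPD gives $1/t^2$, and smooth DPDs do much better. They compared this with Landau damping. Their loads are independent, so the decay is that of a Fourier transform.

A third remedy is mean-field control, in which the loads react to their total consumption. It was proposed in [1] and analyzed for identical loads, by linearization and simulation, in [5]. The latter paper names its combination with the mechanisms of [1] as the next problem. Simulations also suggest that diversity protects frequency-responsive loads from synchronizing [6]. With feedback, the comparison with Landau damping becomes a nonlinear question. It is also a large-data question, since DR leaves the ensemble far from equilibrium.

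The damping rates known to us are mostly perturbative. This is true of the theorem of Mouhot and Villani [7]. It is also true of the results for the Kuramoto model, which assume a small perturbation of incoherence [8,9] or a coupling that is small in terms of the data [8,10]. Pure sine coupling has additional structure, which gives the Ott–Antonsen reduction [11] and Dietert's global square-integrability estimate for the order parameter [9]; see the review [12]. A thermostat has infinitely many harmonics. Higher harmonics produce echoes [13], through which a disturbance that has died out can return.

### A. Main results

We couple the loads of [1] through a mean-field rule that acts on their position along the cycle. (Phase descriptions of thermostats also appear in [14].) The results are stated informally here and precisely in Section II.

1. **Regularity determines the rate, globally.** For every gain that keeps the loads moving forward, $k+1$ derivatives of a compactly supported DPD give decay with exponent $k+1$. Neither the initial perturbation nor the ratio of gain to diversity has to be small. The estimates are uniform over bounded randomizations of the switching.

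2. **The feedback reduces the transient and leaves the exponent unchanged.** For a DPD of width $\Delta$, the integrated squared excess of an uncontrolled synchronized bang-bang ensemble is at least of order $1/\Delta$. Gain $\kappa$ brings it down to $O(\kappa^{-1}\log(2+\kappa/\Delta))$. For such loads with a narrow DPD, the exponents 1 and 2 found in [1] remain exact.

3. **The upper bounds extend to coupled oscillators.** They hold for Kuramoto–Daido models with compactly supported frequencies, all of whose harmonics are repulsive, at any coupling strength.

The proof follows the *twist*, the derivative of a load's phase with respect to its speed. Without control the twist equals $t$. An exact entropy balance for the ratio of the twist to $t$ forces this ratio back to one. Passivity of the feedback then gives estimates at all higher orders.

Three ideas are borrowed. Entropy relative to a spreading profile is familiar from nonlinear diffusion [15]. Differentiation along a scaling symmetry comes from the vector-field method [16]. The favorable sign of repulsive sine coupling was noted in [9].

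The model differs from those of [1,5] in two respects. The control moves the comfort band, whereas in [5] it changes a Poisson rate. The random overshoots are bounded and have the same law for all loads, whereas [1] uses exponential time delays.

## II. Formulation of the problem

A load has a temperature $x$, measured in units of the width of its comfort band, and a switch state $\sigma=\pm1$ (on or off). As in [1],
$$\dot x=-\sigma\omega,\qquad \omega=2/\tau,$$
where $\tau$ is the bang-bang period. We assume $\omega\in I=[\omega_-,\omega_+]\subset(0,\infty)$.

Let $c$ be the center of the load's band and put $y=x-c$. The load switches when $y$ has passed the band edge $\pm\frac12$ by a random overshoot. Overshoots are independent, with a common law on $[0,h-\frac12]$, so that $|y|\le h$. Zero overshoot gives bang-bang control.

The aggregator broadcasts the excess consumption of the infinite ensemble, and every load slides its band in response:
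$$m(t)=\langle\sigma\rangle=2\mathcal N_\uparrow(t)-1,\qquad \dot c=-\kappa\, m\,\sigma y,\qquad 0<\kappa<\omega_-/h. \tag{1}$$
Thus $\dot y=-\sigma(\omega-\kappa my)$. When too many loads are on, those about to switch off speed up and those about to switch on slow down. The bound on $\kappa$ keeps every speed positive. It does not involve the width of the DPD.

The initial state $X(0)=(y,\sigma)$ has an arbitrary law on the reachable states, possibly a single atom. The joint law of $(\omega,X(0))$ has a density $g$ with respect to $d\omega$ times a probability measure for $X(0)$. For a synchronized ensemble, $g$ is simply the DPD. Primes on $g$ denote derivatives in $\omega$.

**Definition.** The density $g$ belongs to $\mathcal D_k$, with constant $A$, if the following hold for every value of $X(0)$:

- $g$ is supported in $I$;
- $g^{(k)}$ is a function of total variation at most $A$ on $\mathbb R$;
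- if $k\ge1$, then $(g')^2\le Ag$.

For $k\ge2$ the last condition is automatic, after enlarging $A$, because $g\ge0$ implies $(g')^2\le2\|g''\|_\infty g$. Among the examples of [1], the uniform DPD lies in $\mathcal D_0$. After a smooth cutoff of the tails, the Laplace DPD lies in $\mathcal D_1$, and the Gaussian and Lorentzian DPDs lie in every $\mathcal D_k$.

Write $\overline F$ for the mean of $F(y,\sigma)$ in the uncontrolled steady state, which does not depend on $\omega$. We measure recovery by
$$M(T)=\Big(\frac1T\int_T^{2T}|m|^2dt\Big)^{1/2},\qquad d(t)=\sup_{|F|\le1}\big|\langle F\rangle(t)-\overline F\big|.$$
Here $d$ is the total variation distance to the steady state, and $|m|\le d$.

There are two questions. The qualitative one is whether the controlled ensemble mixes from every initial state. The quantitative one is whether the regularity of the DPD still sets the rate.

**Theorem 1.** Assume (1) and $g\in\mathcal D_k$.

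(a) If $k=0$ and $B=hA$, then
$$\int_0^\infty m^2dt\le\frac6\kappa\big[1+\log(1+\kappa B)\big],\qquad \int_0^Tt\,m^2dt\le B^2\Big[2+\log_+\frac TB\Big], \tag{2}$$
and $d(t)\le C\sqrt{(\log t)/t}$ for $t\ge2$.

(b) If $k\ge1$, then for $t,T\ge1$,
$$M(T)\le C\,T^{-k-1},\qquad d(t)\le C\,t^{-k-1/2}. \tag{3}$$

The constant $C$ depends only on $k,A,I,h,\kappa$.

In case (b) every band comes to rest, after a total displacement of at most $\kappa h\int_0^\infty|m|\,dt$.

**Theorem 2.** In the setting of Theorem 1, suppose that the loads are bang-bang, that they all start in the same state, and that $\omega_+<3\omega_-$. If $g^{(k)}$ has a jump, then
$$\limsup_{T\to\infty}\frac{\log M(T)}{\log T}=-(k+1).$$

**Theorem 3.** Consider the mean-field Kuramoto–Daido model
$$\dot\vartheta=\omega+\sum_{j\ge1}K_j\int\sin j(\vartheta-\vartheta')\,\rho_t(d\vartheta'),\qquad K_j\ge0,\quad\sum_j jK_j<\infty,$$
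where $\rho_t$ is the law of the phase. Let the initial density belong to $\mathcal D_k$, $k\ge1$, for some compact interval $I\subset\mathbb R$. Then (3) holds, with $|m|^2=\sum_jjK_j|\langle e^{ij\vartheta}\rangle|^2$ and with $d$ the total variation distance from $\rho_t$ to the uniform law.

### A. A common description

Let $\theta$ be the distance that $y$ has traveled. The state of a thermostat is $X(\theta)$, where $X$ is a unit-speed Markov path whose transition law depends on neither $\omega$ nor $m$. Put $Z=-y$, so that $Z'=dZ/d\theta=\sigma$. The dynamics become
$$\dot\theta=\omega+\kappa\,m\cdot Z(\theta),\qquad\theta(0)=0,\qquad m=\langle Z'(\theta)\rangle. \tag{4}$$
We write $\iint$ for integration over $\omega\in I$ followed by expectation $\mathbb E$ over the path. Thus $\langle F\rangle=\iint gF$, and we set $\|F\|^2=\langle|F|^2\rangle$.

A Kuramoto–Daido model with finitely many harmonics also has the form (4). Take $\kappa=1$, $X(\theta)=\vartheta(0)+\theta$, and the vector
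$$Z=\Big(\sqrt{K_j/j}\,\sin j\vartheta,\ -\sqrt{K_j/j}\,\cos j\vartheta\Big)_j .$$
Passing to a rotating frame adds any constant to $\omega$ without changing $|m|$ or $d$. In both models we may therefore assume
$$\kappa\|Z\|_\infty\|Z'\|_\infty<\omega_-. \tag{5}$$
Our constants will not depend on the dimension of $Z$. Infinite series in Theorem 3 are then covered by truncation, using the weak stability of mean-field equations with Lipschitz kernels [17].

In both models $X$ reaches a fixed reference state within a bounded distance $\varrho$, at most $4h$ or $2\pi$ respectively. The mean $\overline F$ is the expected integral of $F$ over one cycle, divided by the expected cycle length. In particular, $\overline{Z'}=0$ and the matrix $\overline{Z'\otimes Z}$ is skew-symmetric.

For $\overline F=0$, let $JF$ be the function $X(0)\mapsto-\mathbb E[\int_0^\varrho F\,d\theta\mid X(0)]$ minus its mean. Then $\|JF\|_\infty\le C\|F\|_\infty$, and
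$$JF(X(\theta))-\Phi(\theta),\qquad\Phi(\theta)=\int_0^\theta F(X(\theta'))\,d\theta', \tag{6}$$
is a martingale. Its increments over unit distances are bounded. For $|F|\le1$, Doob's inequality therefore gives
$$\mathbb E\sup_{\theta\le\Theta}|\Phi(\theta)|\le C\sqrt\Theta,\qquad\Theta\ge1. \tag{7}$$
We call a function of $\theta$ and of the path *centered* if it is bounded by one and its primitive satisfies (7).

### B. Reduction to smooth solutions

Differentiating (4) in $\omega$ gives
$$\partial_\omega\theta=\int_0^t\exp\Big(\kappa\int_{t'}^tm\cdot Z'\,dt''\Big)dt'\in[te^{-Ct},te^{Ct}]. \tag{8}$$
For thermostats one can take $C=\kappa$.

This bound gives uniqueness for thermostats. Let $N(\Theta)$ count the switching points in $(0,\Theta]$. On bounded time intervals, two solutions satisfy
$$|m-\tilde m|(t)\le\frac{C\,\mathbb EN(2\omega_+t)}{t}\sup|\theta-\tilde\theta|\le\frac{C\,\mathbb EN(2\omega_+t)}{t}\int_0^t|m-\tilde m|.$$
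Since $\mathbb EN(\Theta)\to0$ as $\Theta\to0$, they agree for a short time. By Gronwall's inequality they then agree for all time.

Now mollify $g$ in $\omega$, and mollify $Z$ in $\theta$ along each path, averaging over points ahead of $\theta$. This preserves (5), the conditions defining $\mathcal D_k$ on a slightly larger interval, and the bound (7) for $Z-\overline Z$. The mollified system has a smooth solution.

As the mollification is removed, a subsequence of the signals $m$ converges weakly, and the phases converge with it. By (8), only a null set of loads is at a switching point at any given $t>0$. The limit therefore solves (4) and is the unique solution. Again by (8), the densities of $\theta(t)$ are uniformly bounded for fixed $t>0$, so averages of bounded measurable observables converge too.

Sections III, IV A and IV B treat the mollified system. Their constants do not depend on the mollification, so the resulting bounds on observables and passage times hold in the limit.

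## III. Entropy balance for the twist

Put $s=\log t$ and $D=t\partial_t$, and define
$$z=\frac{\partial_\omega\theta}{t},\qquad p=\frac1z,\qquad\mu=tm.$$
By (8), $z=1$ at $t=0$, and
$$Dz=1-z+\kappa(\mu\cdot Z')z,\qquad D\log p=1-p-\kappa\,\mu\cdot Z'. \tag{9}$$
Let $\psi(z)=z-1-\log z\ge0$, and set
$$H=t\langle\psi(z)\rangle,\qquad\beta=-\iint g'Z(\theta).$$
The entropy $H$ starts at zero even for a fully synchronized ensemble.

**Lemma 1.**
$$\frac{dH}{ds}+\kappa|\mu|^2+t\langle\psi(p)\rangle=\kappa\,\mu\cdot\beta. \tag{10}$$

*Proof.* Since $\psi(z)+\psi(p)=z+p-2$, equation (9) gives
$$D\psi(z)=\kappa(z-1)\,\mu\cdot Z'-\psi(z)-\psi(p).$$
Moreover,
$$t\langle Z'\rangle=\mu,\qquad t\langle zZ'\rangle=\iint g\,\partial_\omega Z(\theta)=\beta. \tag{11}$$
Substitute these into $dH/ds=H+t\langle D\psi(z)\rangle$. ∎

Because $m$ and $\beta$ are bounded, (10) implies
$$H\le C(1+\log t),\qquad t\ge1. \tag{12}$$

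**Lemma 2.** Suppose that $f^2\le a^2g$ and that $f$ has total variation at most $a$ in $\omega$. For centered $F$ and $t\ge1$,
$$\Big|\iint fF\Big|\le Ca\sqrt{(1+H)/t}.$$

*Proof.* Write $F=(1-z)F+t^{-1}\partial_\omega\Phi(\theta)$. After an integration by parts, the second term contributes at most $Ca/\sqrt t$, by (7).

For the first term, use $(z-1)^2\le2(1+z)\psi(z)$ and $\int_Iz\,d\omega\le\theta(t,\omega_+)/t\le C$. By Cauchy–Schwarz its contribution is at most $Ca\sqrt{H/t}$. ∎

### A. Disorder of bounded variation

*Proof of Theorem 1(a).* The bound on $d$ follows from (12) and Lemma 2 with $f=g$.

Integrating (10) and using $|\beta|\le B$ and $|m|\le1$, we obtain
$$\int_0^Ttm^2dt\le B\int_0^T|m|\,dt\le B^2+\frac12\int_0^Ttm^2dt+\frac{B^2}2\log_+\frac TB.$$
This is the second bound in (2).

For the first bound, let $Y=\kappa\int_0^Tm^2dt$. Averaging the second equation in (9) gives
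$$Y=\langle\log z(T)\rangle+\int_0^T\big(1-\langle p\rangle\big)\frac{dt}t .$$
For $t\le T$,
$$\langle z\rangle-1=-\frac1t\iint g'\,(\theta-\omega t)\le\frac{\kappa B}t\int_0^t|m|\le\kappa B\min\Big(1,\sqrt{\frac Y{\kappa t}}\Big).$$
Jensen's inequality gives $\langle\log z\rangle\le\log(1+\kappa B)$ and $1-\langle p\rangle\le\langle z\rangle-1$. By (8), also $1-\langle p\rangle\le\min(\kappa t,1)$. Since
$$\int_0^\infty\min\big(v,1,\sqrt{q/v}\big)\frac{dv}v\le3+\log_+q,$$
we find $Y\le3+3\log(1+\kappa B)+\log_+Y$. The inequality $\log_+Y\le Y/2$ finishes the proof. ∎

### B. Return to the free twist

From here through Section IV C we assume $k\ge1$. Write $\lambda_0=\log p$. Suprema are taken over $\omega\in I$ and over paths.

**Lemma 3.** We have $C^{-1}\le z\le C$ for all $t$, and $\int_0^\infty|\mu|^2ds\le C$. For $s\ge0$, the function
$$\eta=\sup|\lambda_0|+\sqrt t\,\big(\|\lambda_0\|+|m|\big)+t^{-1/2}$$
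satisfies $\eta\le C$ and $\int_0^\infty\eta^2ds\le C$.

*Proof.* Since $\int g'\,d\omega=0$, we may replace $Z$ by $Z-\overline Z$ in $\beta$. Lemma 2 with $f=g'$, together with (12), gives $|\beta|^2\le C(1+s)e^{-s}$. Integrating (10) now yields
$$\sup_sH+\int_0^\infty\big(|\mu|^2+t\langle\psi(p)\rangle\big)ds\le C. \tag{13}$$

For every load, therefore, $|\int_{s'}^s\mu\cdot Z'|\le C\sqrt{s-s'}$. The propagator of the linear equation (9) for $z$ lies between the two values $\exp[-(s-s')\pm C\sqrt{s-s'}]$. Duhamel's formula, together with (8) for $t\le1$, bounds $z$ above and below.

It follows that $|D(z-1)+(z-1)|\le C|\mu|$. Hence
$$\sup|z-1|\le Ce^{-s}+C\int_0^se^{-(s-s')}|\mu(s')|\,ds',$$
and the right side is square integrable.

Both $\psi(z)$ and $\psi(p)$ are now comparable to $\lambda_0^2$. By (13), $t\|\lambda_0\|^2$ is bounded and integrable in $s$. Finally, (11) gives $m=\langle(1-z)Z'\rangle+\beta/t$, so $|m|\le C(\|\lambda_0\|+1/t)$. ∎

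Lemma 3 takes the place of the smallness hypothesis in perturbative theories.

## IV. Controlled ensemble with regular disorder

In Sections IV A–C we absorb $\sqrt\kappa$ into $Z$ and set $\kappa=1$.

### A. Differentiation at fixed phase

Define
$$\mu_j=D^j\mu,\qquad n_j=\frac{\mu_j}t,\qquad u_j=\frac{n_j\cdot Z}\omega,\qquad W=D\theta=t\omega(1+u_0),$$
$$\gamma=\frac z{1+u_0},\qquad\Lambda=\gamma D-\omega\partial_\omega,\qquad\lambda_j=\Lambda^j\lambda_0 .$$
By (5), $|u_0|$ is bounded by a constant less than one.

We have $\Lambda\theta=0$ and $\Lambda\omega=-\omega$. In the coordinates $(\theta,\omega)$, therefore, $\Lambda=-\omega\partial_\omega$ and $W^{-1}D=\partial_\theta$. These two operators commute, and $\Lambda$ never differentiates $Z$ or $Z'$. This is why the discontinuous switching causes no loss of regularity. Direct computation gives
$$\Lambda\mu_j=\gamma\mu_{j+1},\qquad\Lambda u_j=\gamma u_{j+1}+(1-\gamma)u_j,\qquad\Lambda\log W=\gamma-1+\frac{\Lambda u_0}{1+u_0}. \tag{14}$$

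Assign weight $j$ to the variables $w_j=(\lambda_j,u_j)$. By a *polynomial* we mean a polynomial in $w_1,w_2,\dots$ whose coefficients are smooth functions of $w_0$. Note that $\gamma=e^{-\lambda_0}/(1+u_0)$ equals one at $w_0=0$. By (14), $\Lambda$ raises the weight by at most one, and it maps every polynomial to one that vanishes at $w=0$.

Put
$$S_j=\sum_{i<j}\big(|\lambda_i|+|n_i|\big),\qquad Q_j=1+\sum_{i<j}|\mu_i|,\qquad g_i=(-\omega\partial_\omega)^ig .$$

**Lemma 4.** Let $1\le j\le k$, and suppose that $S_j\le C$ everywhere. Then for all $t>0$,
$$|D\lambda_j+p\lambda_j|\le C\big(|\mu_j|+Q_j\big),\qquad|n_j|\le C\big(1+\sup|\lambda_j|\big). \tag{15}$$
For $t\ge1$,
$$D\lambda_j=-\lambda_j-\mu_j\cdot Z'+O\big(S_1(|\mu_j|+|\lambda_j|)+S_jQ_j\big). \tag{16}$$
If $F$ is a function of $\theta$ and of the path, with $|F|\le C$ and primitive $\Phi$, then
$$\big|D^j(t\langle F\rangle)-t\langle\gamma^{-j}\lambda_jF\rangle\big|\le CQ_j+C\iint|\Phi|\Big(Q_j\sum_{i\le j+1}|g_i|+\sqrt g\,|\lambda_j|\Big). \tag{17}$$

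*Proof.* Let $R=D\lambda_0=1-p-\mu\cdot Z'$. Commutation and the Leibniz rule give
$$D\lambda_j=W\Lambda^j(R/W)=\sum_{i=0}^j\binom jiP_i\,\Lambda^{j-i}R,\qquad P_i=W\Lambda^i(1/W).$$
For $i\ge1$, (14) shows that $P_i$ is a polynomial of weight at most $i$ that vanishes at $w=0$ and does not contain $\lambda_i$. The terms of the sum are estimated as follows.

- The term $i=0$ equals $-p\lambda_j-\gamma^j\mu_j\cdot Z'+O(S_jQ_j)$.
- Each term with $0<i<j$ is $O(S_jQ_j)$.
- The term $i=j$ is $O(|n_j||R|+S_jQ_j)$, where $|n_j||R|\le C|\mu_j|(|\lambda_0|/t+|m|)$.

By (8) and Lemma 3, $|\lambda_0|/t$ is bounded. This proves the first bound in (15). Since $p-1$ and $\gamma-1$ are $O(S_1)$, it also proves (16).

Next, change variables using $t\,d\omega=p\,d\theta$. At fixed $\theta$ the derivative in $s$ is $\gamma^{-1}\Lambda$. Hence
$$D^j(t\langle F\rangle)=t\iint(\mathcal L^jg)F,\qquad\mathcal Lf=\gamma^{-1}(\Lambda f+\lambda_1f).$$
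By induction,
$$\mathcal L^jg=\gamma^{-j}\lambda_j\,g+\sum_{i=0}^jC_{ij}\,g_i, \tag{18}$$
where $C_{ij}$ is a polynomial of weight at most $j-i$ involving only $w_0,\dots,w_{j-1}$. Taking $F=Z'$ gives the second bound in (15).

To prove (17), first set all the variables $u_l$ to zero in $C_{ij}$, and call the result $C^0_{ij}$. This costs $O(t\sum_{l<j}|n_l|)=O(Q_j)$. Then use $tF=p\,\partial_\omega\Phi(\theta)$ and integrate by parts:
$$t\iint C^0_{ij}g_iF=-\iint\Phi\,\partial_\omega\big(p\,C^0_{ij}g_i\big).$$
Here $\omega\partial_\omega\lambda_l=\gamma D\lambda_l-\lambda_{l+1}$. For $l<j$ we have $|D\lambda_l|\le CQ_j$, by (9) and (15). The variable $\lambda_j$ arises only from differentiating $\lambda_{j-1}$, which by the weight bound occurs only for $i\le1$. Since $g+|g_1|\le C\sqrt g$, (17) follows. ∎

### B. Energy estimates at all orders

**Lemma 5.** For $0\le j\le k$ and all $t>0$, we have $\sup|\lambda_j|+|n_j|\le C$. For $s\ge0$,
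$$\sqrt t\,\big(\|\lambda_j\|+|n_j|\big)\le C,\qquad\int_s^{s+1}|\mu_j|^2ds'\le C. \tag{19}$$

*Proof.* The case $j=0$ is Lemma 3. Assume the statement for all smaller indices, so that Lemma 4 applies.

For $t\le1$ we have $Q_j\le C$. The smooth function $\lambda_j$ vanishes at $t=0$, and $p\ge c_0>0$. So (15) gives
$$\sup|\lambda_j|(s)\le C\int_{-\infty}^se^{-c_0(s-s')}\big(1+e^{s'}\sup|\lambda_j|(s')\big)ds'.$$
Gronwall's inequality bounds $\lambda_j$, and hence $n_j$, on $t\le1$.

For $t\ge1$ put $E=t\|\lambda_j\|^2$. Apply (17) with $F=Z'$ and $\Phi=Z$, and use $\gamma^{-j}=1+O(S_1)$. The result is
$$t\langle\lambda_jZ'\rangle=\mu_j+O\big(\eta\sqrt E+Q_j\big). \tag{20}$$
Now compute $dE/ds=E+2t\langle\lambda_jD\lambda_j\rangle$ from (16). We have $\sup S_1+\sqrt t\,\|S_1\|\le C\eta$, and the induction hypothesis gives $\sqrt t\,\|S_j\|\le C$. By (20), the feedback term has a favorable sign:
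$$\frac{dE}{ds}\le-E-2|\mu_j|^2+C\eta\sqrt E\,|\mu_j|+C\eta E+CQ_j\big(|\mu_j|+\sqrt E\big).$$
Young's inequality turns this into
$$\frac{dE}{ds}+|\mu_j|^2\le\Big(-\frac12+C\eta^2\Big)E+CQ_j^2. \tag{21}$$

The function $\eta^2$ is integrable, and the integrals of $Q_j^2$ over unit intervals are bounded. Hence $E\le C$. Integrating (21) over a unit interval then bounds $\int|\mu_j|^2$.

The first inequality in (15) now gives $\sup|\lambda_j|\le C$. Finally, $Q_j\le C\sqrt t$ by the induction hypothesis, so (20) gives $|n_j|\le C/\sqrt t$. ∎

We record three consequences. First, $t^{k+1}\partial_t^km$ is a linear combination of $\mu_0,\dots,\mu_k$. Therefore
$$\frac1T\int_T^{2T}|\partial_t^km|^2dt\le CT^{-2k-2},\qquad|\partial_t^km|\le Ct^{-k-1/2}. \tag{22}$$

Second, for $i<k$, both $\mu_i$ and its derivative $\mu_{i+1}$ satisfy the integral bound in (19). Thus $\mu_i$ is bounded, and $Q_k\le C$. For centered $F$, Lemma 2, (7), (17) and Lemma 5 give $|D^j(t\langle F\rangle)|\le C\sqrt t$ for $0\le j\le k$. Hence
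$$|\partial_t^k\langle F\rangle|\le Ct^{-k-1/2}. \tag{23}$$

Third, let $t(\theta,\omega)$ be the time at which a load reaches phase $\theta$. Since $\Lambda t=\gamma t$ and $w_0,\dots,w_k$ are bounded,
$$|\partial_\omega^j\,t(\theta,\omega)|\le C\theta,\qquad0\le j\le k+1. \tag{24}$$

### C. Absence of slow modes

We return to the unmollified system. The bounds (22) and (23) control the oscillating part of a signal. It remains to exclude a slowly varying tail.

*Proof of Theorems 1(b) and 3.* Let $F$ be a bounded, possibly vector-valued function of the state, with $\overline F=0$. Put
$$O_N(t)=\langle\omega^{-N}J^NF\rangle,\qquad N\ge0.$$
For each $\omega$, the phase $\theta(t)$ is a bounded stopping time for the path $X$. Optional stopping in (6) gives
$$\dot O_{N+1}=O_N+\big\langle\omega^{-N-1}(J^NF)(Z\cdot m)\big\rangle=O_N+\big(L_N+\tilde L_N(t)\big)m,$$
where $L_N=\langle\omega^{-N-1}\rangle\,\overline{J^NF\otimes Z}$ is constant and $\tilde L_N$ is the remainder. By the boundedness of $J$, Lemma 2 with $f=g\omega^{-N-1}$, and (13), there is $C_1\ge1$ such that
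$$|O_N|+|L_N|+\sqrt t\,|\tilde L_N(t)|\le C_1^{N+1},\qquad t\ge1 .$$

Take a smooth cutoff $\chi$ that vanishes for $t\le1$ and equals one for $t\ge2$. Put $r_N=\tilde L_N\chi m+\dot\chi O_{N+1}$. Iterating the identity above gives
$$\chi O_0=\partial_t^N(\chi O_N)-\sum_{l<N}\partial_t^l\big(L_l\chi m+r_l\big). \tag{25}$$

Choose $\nu_0>0$ so small that $\sum_{l\ge1}\nu_0^lC_1^{l+1}\le\frac12$. Let $P$ be a smooth Fourier multiplier in time, supported in $|\nu|<\nu_0$ and equal to one near $\nu=0$. For every $q$, the kernel of $\partial_t^NP$ is bounded by
$$C_q(1+N)^q\nu_0^N\,G_q(t),\qquad G_q(t)=(1+|t|)^{-q}.$$
We may therefore apply $P$ to (25) and let $N\to\infty$:
$$P(\chi O_0)=-LP(\chi m)-\sum_{l\ge0}\partial_t^lPr_l,\qquad L(\nu)=\sum_{l\ge0}(i\nu)^lL_l. \tag{26}$$
The complementary part, $(1-P)(\chi O_0)$, is the convolution of $\partial_t^k(\chi O_0)$ with the kernel of the multiplier $(1-P)/(i\nu)^k$. That kernel is bounded and rapidly decreasing.

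First take $F=Z'$, so that $O_0=m$. The matrix $L_0$ is skew-symmetric, so $|(1+L_0)^{-1}|\le1$. By the choice of $\nu_0$, the matrix $1+L(\nu)$ has a smooth inverse for $|\nu|\le\nu_0$. Solving (26) for $P(\chi m)$ and adding the complementary part, we obtain
$$|\chi m|\le C_q\,G_q*\Big(|\partial_t^k(\chi m)|+t^{-1/2}|\chi m|+\mathbf 1_{[1,2]}\Big). \tag{27}$$

For large $q$, convolution with $G_q$ preserves power-law bounds, both pointwise and in root mean square over $[T,2T]$. Start from $|m|\le C$. Each use of (27) improves the exponent by $\frac12$, until it reaches the exponent in (22). Thus
$$M(T)\le CT^{-k-1},\qquad|m(t)|\le Ct^{-k-1/2}.$$

For general $F$ with $|F|\le1$ and $\overline F=0$, equation (26) gives
$$|\chi\langle F\rangle|\le C_q\,G_q*\Big(|\partial_t^k(\chi\langle F\rangle)|+|\chi m|+\mathbf 1_{[1,2]}\Big).$$
By (23), the right side is at most $Ct^{-k-1/2}$, uniformly in $F$. ∎

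### D. The exponent is exact

*Proof of Theorem 2.* Theorem 1 gives the upper bound. Suppose, for a contradiction, that $M(T)\le CT^{-k-1-\varepsilon}$ for some $\varepsilon>0$. Then
$$\delta_T:=\int_{T/2}^\infty|m|\,dt=O(T^{-k-\varepsilon}).$$
Hence $\theta(t,\omega)-\omega t$ converges uniformly on $I$ to a continuous function $\phi(\omega)$.

We claim that $\phi\in C^k(I)$. Only $k\ge1$ needs an argument. The functions $\phi_l(\omega)=2^l-\omega\,t(2^l,\omega)$ satisfy $\|\phi_l-\phi\|_\infty\le C2^{-l(k+\varepsilon)}$. By (24), their first $k+1$ derivatives are $O(2^l)$. Interpolation gives
$$\|\phi_{l+1}-\phi_l\|_{C^k}\le C2^{-l\varepsilon/(k+1)},$$
which proves the claim.

Let $\omega_*$ be a jump point of $g^{(k)}$, and put $f=ge^{i\pi\phi}$. By the claim, $f^{(k)}$ is bounded and has a nonzero jump at $\omega_*$.

Fix a smooth function $\zeta\ge0$, supported in $[1,2]$ and not identically zero. Define
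$$\mathcal I_T=\int\zeta(t/T)e^{-i\pi\omega_*t}m(t)\,dt=O(\delta_T). \tag{28}$$
We evaluate $\mathcal I_T$ load by load. All loads follow the same square wave,
$$\sigma(\theta)=\sum_{j\text{ odd}}c_je^{i\pi j\theta},\qquad|c_j|=\frac2{\pi|j|}.$$
For each $\omega$, define $t'$ by $\theta(t)=\omega t'+\phi$. Then $dt'/dt=1+O(|m|)$, and $t'-t=O(\delta_T)$ for $t\ge T/2$.

Replacing $dt$ by $dt'$ in (28) costs $O(\delta_T)$. The function
$$\zeta(t/T)e^{i\pi\omega_*(t'-t)}-\zeta(t'/T)$$
has total variation $O(\delta_T)$. Since $\omega_+<3\omega_-$, we have $|j\omega-\omega_*|\ge|j|/C$ for every odd $j\ne1$. The integral of $\sigma(\omega t'+\phi)e^{-i\pi\omega_*t'}$ over any interval of length $O(T)$ is therefore $O(\min(T,|\omega-\omega_*|^{-1}))$.

Integrate by parts in $t'$, and then integrate against $g$. This gives
$$\mathcal I_T=\int g(\omega)\int\zeta(t'/T)e^{-i\pi\omega_*t'}\sigma(\omega t'+\phi)\,dt'\,d\omega+O(\delta_T\log T).$$
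The harmonics $j\ne1$ contribute less than any power of $1/T$. Put
$$\hat\zeta_l(v)=\int\zeta(t)(i\pi t)^{-l}e^{i\pi vt}dt.$$
After $k$ integrations by parts in $\omega$, the contribution of $j=1$ equals
$$c_1(-T)^{-k}\int f^{(k)}(\omega_*+v/T)\,\hat\zeta_k(v)\,dv.$$
Since $\hat\zeta_{k+1}'=\hat\zeta_k$, the last integral converges to $-\hat\zeta_{k+1}(0)$ times the jump of $f^{(k)}$. This limit is nonzero. Hence $|\mathcal I_T|\ge T^{-k}/C$ for large $T$, contradicting (28). ∎

## V. Conclusions and Path Forward

The link between regularity and mixing, found in [1] for independent loads, holds as a global nonlinear law for the control (1). Given the regularity of the DPD, the ensemble recovers at the corresponding algebraic rate from any initial state and at any admissible gain. In the setting of Theorem 2, the gain limits the size of the transient, while the DPD alone fixes the exponent of the tail.

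Several questions remain open.

- **Control at the thresholds.** Rate feedback as in [5], or a common set-point shift, concentrates the response at the band edges. The function $Z'$ is then unbounded, and the proof of Lemma 3 fails.

- **Poisson time delays.** The randomization of [1] gives unbounded overshoots whose law depends on $\omega$. Neither feature is covered here.

- **Analytic disorder.** For smooth compactly supported DPDs we prove decay faster than any power. We do not obtain exponential rates for DPDs with unbounded support.

- **Constants and comfort.** The constants in (2) are explicit, but those in (3) are not. Realistic values, including a sharper bound on the displacement of the bands, are needed before the rule can be tuned in practice.
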